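# The Cost of Diverse Active Search with the Random Walk Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls active search needs on large graphs when its surrogate is built on the random walk kernel. The targets are the non-Hamiltonian graphs on $n$ vertices, a testbed of Oglic, Garnett, and Gärtner (2017). Plain Monte Carlo search pays $2^{n+o(n)}$ calls per target. We show that the kernel can lower the base of this exponential to $2/\sqrt e\approx1.213$ and no further. A surrogate of polynomial norm, or any function of boundedly many walk counts, can do better only on a super-exponentially small part of the target class. The constant is approached by surrogates whose discoveries are almost uniform over the class. The proof rests on a new enumeration theorem for graphs with exactly prescribed walk counts, far outside the range of the known local limit theorems.

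## 1 Introduction

We study the search for a diverse set of graphs with a rare property, guided by a surrogate that sees graphs through a fixed kernel. Our question is how good such a search can become with unlimited training.

Oglic, Garnett, and Gärtner (2017) proposed to draw candidates from a proposal generator, reweighted by a learned probability of being a target. As a proxy for drug design they searched for non-Hamiltonian graphs, among other classes, with uniform proposals and the random walk kernel. On 7 and 10 vertices they observed a *lift* over Monte Carlo search that grew with the budget. Their consistency theorem says that the surrogate converges to the best model in its family. It leaves open what lift the family can deliver.

We determine this lift as $n\to\infty$. A typical non-Hamiltonian graph has a nearly isolated vertex, an event of probability about $2^{-n}$. It turns out that exactly the same walk counts also arise from small changes spread over all vertices, with probability at least about $e^{-n/2}$. These decoys outnumber the targets exponentially. The best lift is therefore about $e^{n/2}$, and each discovery still costs about $(2/\sqrt e)^n$ calls.

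Section 2 fixes the setting. In Section 3 we count graphs with prescribed walk counts, derive the exact exponent for every even walk length, and give matching bounds on the cost of search. Section 4 compares the results with earlier work. All proofs are in Appendix A.

## 2 Algorithm

Let $p_0$ be the uniform distribution on unlabelled graphs with $n$ vertices, and $\mathbb P$ the uniform distribution on labelled ones. The target class $\mathcal T$ is any class of non-Hamiltonian graphs that contains all graphs with an isolated vertex. Examples are the non-Hamiltonian graphs, the disconnected graphs and, for even $n$, the graphs without a perfect matching. In every case $p_0(\mathcal T)=2^{-n+o(n)}$ (Lemma A.1).

In each round, the algorithm of Oglic et al. holds a surrogate $f\ge0$ and runs a Metropolis–Hastings chain, which we take to have mixed, to draw a graph from
$$q_f(G)=\frac{p_0(G)f(G)}{\sum_H p_0(H)f(H)}.$$
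It then calls the oracle and updates $f$. The hit rate of the round is $q_f(\mathcal T)$ and its lift is $q_f(\mathcal T)/p_0(\mathcal T)$.

For a graph with adjacency matrix $A$, let $W_j=\mathbf 1^\top A^j\mathbf 1$ be the number of walks of length $j$. On unlabelled graphs, the random walk kernel (Gärtner, Flach, and Wrobel 2003) has the feature map $\phi(G)=(\lambda^{j/2}W_j(G))_{j\ge0}$. It converges on all graphs when $\lambda<(n-1)^{-2}$, which we assume. With two labels, the conditional exponential family is
$$f_\theta(G)=\frac1{1+\exp(-\langle\theta,\phi(G)\rangle)}.\tag{1}$$
We also consider arbitrary functions of $W=(W_1,\dots,W_k)$. Throughout, $k=2r$ is a fixed even number.

## 3 Theoretical analysis

We first count the graphs that share a vector of walk counts. We then find the proportion of targets among them, and from it the cost of search.

### 3.1 Graphs with prescribed walk counts

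Put
$$\bar{\mathbf 1}=\mathbf 1/\sqrt n,\qquad Y=(2A-\mathbf 1\mathbf 1^\top)/\sqrt n,\qquad m_j(G)=\bar{\mathbf 1}^\top Y^j\bar{\mathbf 1}.$$
Expanding the power gives
$$n^{1+j/2}m_j=2^jW_j+\text{an integer polynomial in }n,W_1,\dots,W_{j-1}.\tag{2}$$
Thus $m=(m_1,\dots,m_k)$ and $W$ determine each other, and (2) defines $m(w)$ for every integer vector $w$. Pairing each walk with its reversal shows by induction that $W_j$ is even for $j\ge1$.

Call $m\in\mathbb R^k$ *regular* if the Hankel matrix $(m_{i+j})_{0\le i,j\le r}$, with $m_0=1$, is positive definite. The orthonormal polynomials of these moments then satisfy
$$xP_j=a_jP_{j-1}+b_jP_j+a_{j+1}P_{j+1}\qquad(0\le j<r),$$
with $a_0=0$ and $a_1,\dots,a_r>0$. Define
$$I(m)=\frac14\sum_{j=0}^{r-1}b_j^2+\frac12\sum_{j=1}^r\left(a_j^2-1-\ln a_j^2\right),$$
and set $I(m)=\infty$ if $m$ is not regular.

**Theorem 1.** *Let $w=w(n)\in(2\mathbb Z)^k$, and suppose that $m(w)$ converges to a regular vector $m$. Then both $\mathbb P(W=w)$ and $p_0(W=w)$ equal $\exp(-nI(m)+o(n))$.*

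In particular, parity is the only obstruction to the existence of a graph with these walk counts.

### 3.2 The proportion of targets

Let $h_k(G)=p_0(\mathcal T\mid W=W(G))$ be the proportion of targets among the graphs with the same first $k$ walk counts as $G$. This is what a perfectly trained model on these features would predict. Define
$$c_k=\frac{k}{2(k+4)}\quad\text{if }4\mid k,\qquad c_k=\frac12\Big(1-\ln\frac{k+6}{k+2}\Big)\quad\text{otherwise}.$$

**Theorem 2.** *(i) For a uniformly random target $G$, $\frac1n\ln h_k(G)\to c_k-\ln2$ in probability.*

*(ii) For every $\beta>\sqrt e/2$, the targets with $h_k(G)>\beta^n$ form a fraction $e^{-\omega(n)}$ of $\mathcal T$.*

So a typical target comes with $(2e^{-c_k})^{n+o(n)}$ times as many decoys as targets. Table 1 lists the base.

| $k$ | no surrogate | 2 | 4 | 8 | 16 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $c_k$ | 0 | 0.153 | 1/4 | 1/3 | 2/5 | 1/2 |
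| $2e^{-c_k}$ | 2 | 1.716 | 1.558 | 1.433 | 1.341 | 1.213 |

Table 1: Exponent of the lift and base of the cost per typical target.

### 3.3 The cost of search

A high hit rate alone is easy to obtain, since all graphs with fewer than $n$ edges are non-Hamiltonian. The next result shows that it always requires giving up almost all of the target class.

**Corollary 3.** *Fix $k$, $C$ and $\beta>\sqrt e/2$. There is a set $\mathcal E\subset\mathcal T$ with $p_0(\mathcal E\mid\mathcal T)=e^{-\omega(n)}$ such that, for large $n$,*
$$q_f(\mathcal T\setminus\mathcal E)\le\beta^n$$
*for every surrogate $f$ that is a function of $W_1,\dots,W_k$, and for every $f=f_\theta$ with $\|\theta\|\le n^C$. Hence, however these surrogates are updated, $B$ oracle calls discover a target outside $\mathcal E$ with probability at most $B\beta^n$.*

The models $f_\theta$ here use walks of all lengths. The constant cannot be improved, even within the family (1).

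**Proposition 4.** *Suppose that $\lambda\ge n^{-O(1)}$, and let $0<\beta<\sqrt e/2$. There are $C$ and $\theta=\theta(n)$ with $\|\theta\|\le n^C$ such that $q_{f_\theta}(\mathcal T)\ge\beta^n$ for large $n$. Moreover, $q_{f_\theta}(\cdot\mid\mathcal T)$ is within $o(1)$ of the uniform distribution on $\mathcal T$ in total variation.*

## 4 Discussion

The guarantees of Oglic et al. (2017), and those of Steinberg et al. (2025) for variational search distributions, describe convergence as the number of rounds grows. Our bounds hold in every round and describe the dependence on the size of the structures. They are asymptotic and do not conflict with experiments on ten vertices.

The expressivity of graph kernels is usually studied through worst cases. Gärtner et al. (2003) showed that complete kernels are as hard as graph isomorphism, and Kriege et al. (2018) showed that standard kernels cannot identify properties such as connectivity. For typical graphs the picture is positive. Xiang (2026) proved that almost all graphs are determined by their generalized spectrum. Together with controllability (O'Rourke and Touri 2016), this means that the full sequence of walk counts identifies almost every graph. Neither kind of result gives a hit rate, which depends on the number of decoys per target inside an exponentially rare event.

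The closest result to Theorem 1 is the joint local limit theorem for subgraph counts of Sah, Sawhney, and Zhu (2024). It covers more statistics than ours and is more precise near the mean. Its error term is polynomial, so it gives lower bounds only within $O(\sqrt{\ln n})$ standard deviations. The walk counts of a target lie at order $\sqrt n$ standard deviations, and Theorem 1 gives the exponent of point probabilities there. Exact equality of the counts is what allows Corollary 3 to cover arbitrary functions of them.

Several ingredients come from elsewhere. The function $I$ is the coefficient side of the sum rule of Killip and Simon (2003), and it is the known rate function for Gaussian matrices (Gamboa, Nagel, and Rouault 2016). Comparing sign matrices with Gaussian ones through $\cosh t\le e^{t^2/2}$ and delocalization follows Guionnet and Husson (2020). Lemma A.2 is Lindeberg's replacement argument. The decoupling in Lemma A.5 adapts that of Berkowitz (2018), also used by Sah et al., and switching is due to van Lint and Seidel (1966). Alon and Krivelevich (2020) prove a sharper form of Lemma A.1(c).

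We do not claim that training finds the parameter of Proposition 4. Growing $k$, superpolynomial norms and the planar testbed remain open.

## A Proofs

We write $\tilde Y$ for a symmetric matrix with independent centred Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it.

**Lemma A.1.** *(a) There are $c,L_0>0$ with $\mathbb P(\|Y\|>L)\le e^{-cL^2n}$ for $L\ge L_0$. The same holds for $\tilde Y$, and for $Y$ with a fixed symmetric set of entries replaced by zero.*

*(b) For fixed $s\ge1$, large $n$ and every isomorphism-invariant event $\mathcal A$,*
$$\tfrac12\mathbb P(\mathcal A)\le p_0(\mathcal A)\le n^{s+1}\mathbb P(\mathcal A)+e^{-sn/6}.$$

*(c) Outside an event of probability $e^{-\omega(n)}$, every non-Hamiltonian graph has a vertex of degree at most $3\lceil n^{3/4}\rceil$.*

*Proof.* Part (a) is the standard net bound (Vershynin 2018, Section 4.4).

For (b), orbit counting shows that $p_0(\mathcal A)$ is proportional to $\sum_\sigma\mathbb P(\mathcal A,\ \sigma G=G)$, summed over vertex permutations. At most $n^t$ permutations move exactly $t$ vertices. Each moves at least $t(n-2)/2$ pairs, and so fixes $G$ with probability at most $2^{-t(n-2)/4}$. Hence the normalizing sum is $1+o(1)$, and splitting at $t=s$ gives the upper bound.

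For (c), let $t=\lceil n^{3/4}\rceil$. Except with probability $4^n2^{-t^2}$, any two disjoint $t$-sets are joined by an edge. The independence number is then below $2t$. A non-Hamiltonian graph has connectivity below its independence number (Chvátal and Erdős 1972), so it has a separator of size below $2t$. One side has fewer than $t$ vertices, and these have degree below $3t$. □

By (b), exponential rates under $\mathbb P$ and $p_0$ agree. We use this without further comment.

### A.1 Approximate walk counts

For $\eta>0$, let $\varphi(y)=1/(\pi\eta\cosh(y/\eta))$, a probability density. For a matrix $V$, put $\varphi(V)=\prod\varphi(V_{ij})$.

**Lemma A.2.** *Fix $\eta$ and $d$. Let $X$ be symmetric of order $n'\le n$, with independent entries bounded by 2. Suppose that its off-diagonal entries have mean zero and variance $1+O(n^{-1/2})$. Uniformly over $U,V\in\mathbb R^{n'\times d}$ with $\max|U_{ij}|\le n^{1/10}$,*
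$$\mathbb E\,\varphi(V-XU/\sqrt n)=e^{o(n)}\,\mathbb E\,\varphi(V-\tilde YU).$$

*Proof.* Replace the entries by Gaussian ones, one at a time. Let $F(x)$ be the integrand as a function of one entry, and let $t=n^{-2/5}$. The first three derivatives of $\ln F$ are $O(t)$, $O(t^2)$ and $O(t^3)$ everywhere. Hence
$$F(x)=F(0)\big(1+\alpha x+\alpha'x^2+O(t^3|x|^3e^{|x|})\big),\qquad\alpha=O(t),\quad\alpha'=O(t^2).$$
An off-diagonal replacement multiplies the expectation by $1+O(t^2n^{-1/2}+t^3)$, and a diagonal one by $1+O(t)$. The product is $e^{O(n^{4/5})}$. □

**Lemma A.3.** *For every $m\in\mathbb R^k$,*
$$\lim_{\varepsilon\to0}\limsup_n\frac1n\ln\mathbb P(|m(G)-m|\le\varepsilon)\le-I(m).$$

*Proof.* By Lemma A.1(a), it suffices to treat $\mathcal A=\{|m(G)-m|\le\varepsilon,\ \|Y\|\le L\}$ for fixed $L$. If the Hankel matrix of $m$ is not positive semidefinite, $\mathcal A$ is empty for small $\varepsilon$.

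Otherwise, let $d\le r$ be largest with $(m_{i+j})_{i,j<d}$ positive definite. Then $P_j,a_j,b_j$ are defined for $j<d$. Let $a_d$ be the norm of $(x-b_{d-1})P_{d-1}-a_{d-1}P_{d-2}$. Either $m$ is regular and $d=r$, or $a_d=0$. Put $\alpha_j=a_j$ for $j<d$, $\alpha_d=1$, and
$$s=\tfrac14\sum_{j<d}b_j^2+\tfrac12\sum_{j\le d}a_j^2,\qquad\delta=\varepsilon+\eta.$$

*A noisy recurrence.* Set $u_0=\mathbf 1$ and
$$\alpha_{j+1}u_{j+1}=Yu_j-b_ju_j-\alpha_ju_{j-1}+\xi_j+\eta g_j\qquad(0\le j<d).$$
The entries of $\xi_j$ have density $\varphi$, those of $g_j$ are standard normal, and all are independent. Given $Y$, the density of $u=(u_1,\dots,u_d)$ is
$$\rho(u\mid Y)=(\alpha_1\cdots\alpha_d)^n\,\mathbb E_g\,\varphi(V-YU-\eta g),$$
where $U=(u_0,\dots,u_{d-1})$ and $V$ depends only on $u$. Define
$$\Delta=\sum_{j<d}\Big(b_ju_ju_j^\top+\alpha_{j+1}\big(u_ju_{j+1}^\top+u_{j+1}u_j^\top\big)\Big).$$

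With probability at least $1/2$, the noise has norm $O(\eta\sqrt n)$. On $\mathcal A$, the vector $u$ then lies in the set $\mathcal U$ on which the Gram matrix of $u_0,\dots,u_d$ is $n(\operatorname{diag}(1,\dots,1,a_d^2)+O(\delta))$. The recurrence also gives $\operatorname{tr}(Y\Delta)=n(4s+O(\delta))$. Therefore
$$\mathbb P(\mathcal A)\le2e^{-2sn+O(\delta n)}\int_{\mathcal U}\mathbb E\big[e^{\operatorname{tr}(Y\Delta)/2}\rho(u\mid Y)\big]\,du.\tag{3}$$

*The integrand.* Fix $u\in\mathcal U$. Since $\|\Delta\|_F^2=n^2(4s+O(\delta))$ and $\cosh t\le e^{t^2/2}$,
$$\mathbb E\,e^{\operatorname{tr}(Y\Delta)/2}\le e^{sn+O(\delta n)}.$$
Under the law tilted by this exponential, the off-diagonal entries of $\sqrt nY$ are independent with means $\tanh(\Delta_{il}/\sqrt n)$.

Let $D$ be the set of coordinates where all $|u_j(i)|\le n^{1/10}$. Then $n'=|D|=n-O(n^{4/5})$, and the off-diagonal means on $D\times D$ are $O(n^{-3/10})$. Condition on the entries outside $D\times D$, and absorb them and the means into $V$. Bound the factors of $\varphi$ in rows outside $D$ by $1/\eta$. By Lemma A.2, the tilted expectation of $\mathbb E_g\varphi$ is at most $e^{o(n)}$ times the maximal density of the Gaussian matrix $\tilde YU_D+\eta g\in\mathbb R^{n'\times d}$.

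Put $\Gamma=U_D^\top U_D/n$. The covariance form of this Gaussian matrix is
$$\Theta\mapsto\operatorname{tr}\big(\Theta(\Gamma+\eta^2)\Theta^\top\big)+\tfrac1n\operatorname{tr}\big((\Theta^\top U_D)^2\big).$$
Its eigenvalues lie between $\eta^2$ and $O(1)$, and the second term vanishes on a subspace of codimension at most $d^2$. By interlacing, its determinant is $\Omega_\eta\big(\det(\Gamma+\eta^2)^{n'}\big)$. So the maximal density is at most
$$e^{o(n)}(2\pi)^{-nd/2}(\det\Gamma)^{-(n'-d)/2}.$$

*The integral.* The choice of $D$ and the coordinates outside $D$ contribute $e^{o(n)}$. The vector $u_d$ contributes at most the volume $e^{o(n)}\big(2\pi e(a_d^2+O(\delta))\big)^{n/2}$ of a ball. Further,
$$\det\Gamma=\frac{n'}n\prod_{j=1}^{d-1}\frac{t_j^2}n,$$
where $t_j$ is the distance of $u_j|_D$ from the span of its predecessors. Integrate $u_{d-1},\dots,u_1$ in turn, in polar coordinates orthogonal to that span. The radial integrand is a multiple of $t_j^{d-j-1}$, and each vector contributes $e^{o(n)}(2\pi e)^{n/2}$. Thus (3) gives
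$$\limsup_n\frac1n\ln\mathbb P(\mathcal A)\le-s+\frac d2+\sum_{j=1}^{d-1}\ln a_j+\frac12\ln\big(a_d^2+O(\delta)\big)+O(\delta).$$
The right side tends to $-I(m)$ as $\delta\to0$. □

**Lemma A.4.** *Let $m$ be regular. There are $L$ and a Gaussian law $\gamma$ on $\mathbb R^k$, with mean $m$ and invertible covariance, for which the following holds. For every $\varepsilon>0$ and large $n$, with probability at least $e^{-(I(m)+\varepsilon)n}$, we have $\|Y\|\le L$ and the empirical law of the rows of $(Y\mathbf 1,\dots,Y^k\mathbf 1)$ is within quadratic Wasserstein distance $\varepsilon$ of $\gamma$.*

*Proof.* Let $J$ be the tridiagonal matrix with diagonal $b_j$ and off-diagonal $a_j$, continued by $b_j=0$ and $a_j=1$. Let $\gamma$ be the law of
$$\Big(\sum_{i=0}^j(J^j)_{i0}\,g_i\Big)_{1\le j\le k},$$
where $g_0=1$ and $g_1,\dots,g_k$ are independent standard normal variables. Its mean is $m$. Its covariance is invertible because $(J^j)_{j0}=a_1\cdots a_j>0$.

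*The Gaussian case.* Tridiagonalizing $\tilde Y$ from $\bar{\mathbf 1}$ gives independent coefficients $\tilde b_j\sim N(0,2/n)$ and $n\tilde a_j^2\sim\chi^2_{n-j}$ (Dumitriu and Edelman 2002). Consider the event that the first $k$ coefficients of each kind are within $\eta$ of those of $J$, and $\|\tilde Y\|\le L_1$. For a large constant $L_1=L_1(m)$, it has probability at least $e^{-nI(m)-o(n)}$. It is invariant under rotations fixing $\mathbf 1$. Conditionally on it, the next $k$ basis vectors are therefore a uniform orthonormal frame in $\mathbf 1^\perp$.

Set $u_0=\mathbf 1$ and $u_j=\tilde Yu_{j-1}+\xi_j$, with independent noise entries of density $\varphi$. With conditional probability $1-o(1)$, both $\tilde Y^j\mathbf 1$ and $u_j-\tilde Y^j\mathbf 1$ have entries $O(\ln n)$, and the latter has norm $O(\eta\sqrt n)$. Given $\delta>0$, let $\mathcal U$ consist of those $(u_1,\dots,u_k)$ with entries at most $n^{1/10}$ in absolute value and row law within $\delta$ of $\gamma$. For small $\eta$, we get $u\in\mathcal U$ with probability at least $e^{-nI(m)-o(n)}$.

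*Transfer to graphs.* The density of $u$ is $\mathbb E\,\varphi\big((u_1,\dots,u_k)-\tilde Y(u_0,\dots,u_{k-1})\big)$. By Lemma A.2, the same lower bound holds with $Y$ in place of $\tilde Y$. We may discard the event $\|Y\|>L_1$. For small $\eta$ we may also discard $\sum_j\|\xi_j\|_1>\delta^2n$, which has probability at most $e^{O(n)-\delta^2n/(2\eta)}$.

This leaves a set of graphs of probability at least $e^{-nI(m)-o(n)}$. Each has some $u\in\mathcal U$ and a set $S$ of $\lceil\delta n\rceil$ vertices, outside which all entries of all $u_j-Yu_{j-1}$ are at most $\delta$ in absolute value. At the price of a factor $\binom n{\lceil\delta n\rceil}$, we take $S$ to be the same for all these graphs.

Resample the pairs meeting $S$. This preserves $\mathbb P$ and gives a matrix $Y'$. Closeness to $\gamma$ implies $\|u_j|_S\|=o_\delta(1)\sqrt n$, where $o_\delta(1)\to0$ as $\delta\to0$. Also $\mathbb E\|(Y'u_{j-1})|_S\|^2=O(\delta n)$. So with probability at least $1/2$,
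$$\|Y'\|\le L:=L_1+L_0,\qquad\|u_j-Y'u_{j-1}\|=o_\delta(1)\sqrt n\quad(1\le j\le k).$$
Then $\|Y'^j\mathbf 1-u_j\|=o_\delta(1)\sqrt n$. Taking $\delta$ small proves the lemma. □

### A.2 Exact walk counts

*Switching* a vertex replaces its neighbourhood by the complement. Switching the vertices where a sign vector $s$ is negative conjugates $Y$ by $\operatorname{diag}(s)$, and turns $m_j$ into $s^\top Y^js/n$.

**Lemma A.5.** *Let $\varepsilon$ be small in terms of $L$ and $\gamma$, and let $n$ be large. Suppose that $G$ has the two properties of Lemma A.4, and that $w\in(2\mathbb Z)^k$ satisfies $|m(w)-m(G)|\le2\varepsilon$. Then $G$ can be turned into a graph with $W=w$ by switching at most $5\varepsilon n$ vertices and changing pairs inside a set of at most $\sqrt n/\ln n$ vertices.*

*Proof.* We steer close to $w$, and then insert a small random graph that attains $w$ with positive probability.

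*Step 1: steering.* Changing $s_i$ from $1$ to $-1$ adds to $nm$ the vector $d^s(i)$ with coordinates $4(Y^j)_{ii}-4(Y^js)_i$. We have $|(Y^j)_{ii}|\le L^j$, and $\gamma$ has a positive density. Hence there are $K,\sigma>0$, depending only on $L$ and $\gamma$, such that for every unit vector $y$ at least $\sigma n$ vertices satisfy
$$\langle y,d^{\mathbf 1}(i)\rangle\ge2,\qquad|d^{\mathbf 1}(i)|\le K-1.$$
Also $\sum_i|d^s(i)-d^{\mathbf 1}(i)|^2=O(\|s-\mathbf 1\|^2)$. So while at most $5\varepsilon n$ vertices have been switched, some unswitched vertex has $\langle y,d^s(i)\rangle\ge1$ and $|d^s(i)|\le K$. With $y$ pointing towards a goal, switching it reduces the distance of $m$ from the goal by at least $1/(2n)$, as long as that distance is at least $K^2/n$.

Steer to within $K^2/n$ of $m(w)$, using at most $4\varepsilon n$ switches. From now on, $G$ and $Y$ refer to the resulting graph. Put $\rho=n^{-1/2-1/(8k)}$. There are $O((\rho\sqrt n)^{-k})=O(n^{1/8})$ points $x\in\rho\mathbb Z^k$ with $|x|\le n^{-1/2}$. For each of them, $O(\sqrt n)$ further switches, given by a sign vector $s_x$, produce a graph $G_x$ with
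$$m(G_x)=m(w)-x+O(1/n).\tag{4}$$

*Step 2: a set to edit.* Choose a set $Z$ of $\lfloor\sqrt n/\ln n\rfloor$ vertices $i$ such that
$$|(Y^a\mathbf 1)_i|=O(1),\qquad|(Y^a(s_x-\mathbf 1))_i|\le n^{-1/8}\qquad\text{for all }x\text{ and }0\le a\le k.$$
The first condition holds for half of the vertices. The second excludes $O(n^{3/4})$ vertices for each $x$, so $Z$ exists. The case $a=0$ shows that $s_x=1$ on $Z$.

An edit inside $Z$ adds the same matrix $E$ to $Y$ and to $Y(G_x)$, and $\|E\|\le2|Z|/\sqrt n\le1$. Expanding powers into words in $Y(G_x)$ and $E$ gives
$$\big\|\big((Y(G_x)+E)^a\mathbf 1\big)|_Z\big\|=O(|Z|^{1/2})\qquad(a\le k).\tag{5}$$
A word containing $E$ contributes $\frac1n(Y^as_x)|_Z^\top\,M\,(Y^bs_x)|_Z$ to $m_j$, where $M$ has bounded norm and does not depend on $x$. Hence the edit changes $m(G)$ by some $\Xi=O(|Z|/n)=o(n^{-1/2})$, and changes each $m(G_x)$ by $\Xi+O(n^{-5/8})$.

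*Step 3: a random edit.* Put $\tau=1/(16k(k+1))$ and $\kappa_j=\tau(2k+2)^{-j}$. Let $N_j$ be the largest power of two not exceeding $n^{1/2-\kappa_j}$. A *chain of type $(j,v)$* is a sequence of disjoint vertex sets $V_0,\dots,V_j$, each of size at most $N_j$, with $\prod_p|V_p|=v$. Its $p$-th *link* is the complete bipartite graph between $V_{p-1}$ and $V_p$.

For each $1\le j\le k$ and each power of two $v\le N_j^{j+1}$, place $\ell=\lceil\ln^2n\rceil$ chains of type $(j,v)$ in $Z$, all disjoint. They fit, since they need only $O(N_k\ln^3n)$ vertices. Delete all edges inside $Z$, and insert each link independently with probability $1/2$. Write $\Pr$ for this randomness.

Some grid point $x$ is within $O(\rho)$ of $\Xi$ with probability $\Omega((\rho\sqrt n)^k)$. Fix it, and let $H$ be the result of the random edit of $G_x$. By (4), $m(H)=m(w)+O(\rho)$ with at least that probability. Put $\Pi=\prod_{j=1}^kn^{1+j/2}$. By (2), only $O(\rho^k\Pi)$ vectors of walk counts are this close to $w$. So there is an even vector $w'$ with
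$$|m(w')-m(w)|=O(\rho),\qquad\Pr(W(H)=w')=\Omega(n^{k/2}/\Pi).\tag{6}$$

*Step 4: from $w'$ to $w$.* Let $F_j(w)=2^{-j-1}n^{1+j/2}m_j(w)$, and write $F=F(W(H))$. If two even vectors first differ in coordinate $j$, then by (2) their values of $F_j$ differ by a nonzero integer. Therefore
$$\Pr(W(H)=w)=\int_{[-1/2,1/2]^k}e^{-2\pi\mathrm i\langle t,F(w)\rangle}\,\mathbb E\,e^{2\pi\mathrm i\langle t,F\rangle}\,dt,$$
and likewise for $w'$. Put $T_j=N_j^{-(j+1)}$. In Step 5 we show that
$$\big|\mathbb E\,e^{2\pi\mathrm i\langle t,F\rangle}\big|\le n^{-\omega(1)}\quad\text{unless }|t_j|\le T_j\text{ for all }j.\tag{7}$$
Since $T_jn^{1+j/2}=O(n^{1/2+\tau})$, the remaining box has volume $O(n^{k(1/2+\tau)}/\Pi)$. On it, $\langle t,F(w)-F(w')\rangle=O(n^{1/2+\tau}\rho)$. So the probabilities of $w$ and $w'$ differ by
$$O\big(n^{k/2+(k+1)\tau-1/(8k)}/\Pi\big)=o(n^{k/2}/\Pi).$$
By (6), $\Pr(W(H)=w)>0$.

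*Step 5: proof of (7).* Let $j$ be the largest index with $|t_j|>T_j$. Choose a power of two $v\le N_j^{j+1}$ with $1/4\le|t_j|v\le1/2$. Condition on all links outside the $\ell$ chains of type $(j,v)$. Let $z_{lp}$ indicate the $p$-th link of the $l$-th such chain. Then
$$Y(H)=Y_1+\sum_{l,p}z_{lp}E_{lp},\qquad\|E_{lp}\|\le2n^{-\kappa_j},$$
where $Y_1$ is fixed, has bounded norm, and satisfies (5).

Group the variables by $p$, and let $z'$ be an independent copy of $z$. Put $\Phi=\langle t,F\rangle$. One application of Cauchy–Schwarz for each group gives
$$\big|\mathbb E\,e^{2\pi\mathrm i\Phi}\big|^{2^j}\le\mathbb E\,e^{2\pi\mathrm i\,\partial\Phi},\qquad\partial\Phi=\sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}\Phi(z^\omega),$$
where $z^\omega$ takes group $p$ from $z'$ if $\omega_p=1$ and from $z$ otherwise.

Expand $F_i=2^{-i-1}n^{i/2}\mathbf 1^\top Y(H)^i\mathbf 1$ into words. The operator $\partial$ kills every word that misses a group.

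- For $i<j$, no word survives.
- For $i=j$, the surviving words count walks that use each link of one chain exactly once. A chain has $2v$ such walks, so this part of $F_j$ is $v\sum_l\prod_pz_{lp}$.
- For $i>j$, there are $O(\ell^k)$ surviving words, and each contains a link. By (5), each has coefficient $O(T_in^{i/2}|Z|n^{-\kappa_j})=O(n^{(i+1)\kappa_i-\kappa_j})=O(n^{-\kappa_j/2})$ in $t_iF_i$.

Hence
$$\partial\Phi=t_jv\sum_l\zeta_l+R,\qquad\zeta_l=\prod_p(z_{lp}-z'_{lp}),$$
where $R$ is a polynomial of degree at most $k$ whose coefficients have absolute sum at most 1. The $\zeta_l$ are independent, and $|\mathbb E\,e^{2\pi\mathrm it_jv\zeta_l}|\le1-2^{-j}$ by the choice of $v$.

Expand $e^{2\pi\mathrm iR}$ in its power series. A monomial of $R^q$ involves at most $kq$ chains, and the other chains factor out. Thus
$$\mathbb E\,e^{2\pi\mathrm i\,\partial\Phi}\le\sum_{q\ge0}\frac{(2\pi)^q}{q!}(1-2^{-j})^{\ell-kq}=O\big((1-2^{-j})^\ell\big)=n^{-\omega(1)}.\qquad\square$$

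**Proof of Theorem 1.** The upper bound is Lemma A.3. For the lower bound, the graphs of Lemma A.4 satisfy $|m(G)-m|\le\varepsilon$, because $m(G)$ is the mean of the rows. Lemma A.5 maps each of them to a graph with $W=w$. An image has at most
$$n^{\sqrt n}\,2^{n/\ln^2n}\sum_{i\le5\varepsilon n}\binom ni$$
preimages. Let $n\to\infty$ and then $\varepsilon\to0$. □

### A.3 Targets and decoys

Define $\nu_0,\dots,\nu_{k-2}$ from $m$ by the formal identity
$$\Big(\sum_jm_jz^j\Big)^{-1}=1-m_1z-z^2\sum_j\nu_jz^j\pmod{z^{k+1}}.$$
Suppose that $m_j=y^\top M^jy$ for a symmetric matrix $M$ and a unit vector $y$. By the Schur complement formula, the $\nu_j$ are then moments of a measure $\nu$. It is the spectral measure of the compression of $M$ to $y^\perp$, taken at the projection of $My$.

Border $M$ by a new row and column equal to $\pm y$, with diagonal entry zero. This adds a unit atom at $0$ to $\nu$. Let $\Psi$ be the corresponding homeomorphism of $\mathbb R^k$, which raises $\nu_0$ by one and fixes $m_1,\nu_1,\dots,\nu_{k-2}$. Let $m^{\rm sc}$ be the moments of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. This is the only zero of $I$. Put $m^*=\Psi(m^{\rm sc})$.

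**Lemma A.6.** *If $m$ is regular, then so is $\Psi(m)$, and $I(\Psi(m))\le I(m)+\frac12$. Moreover, $I(m^*)=c_k$.*

*Proof.* Let $J$ be the tridiagonal matrix of $m$ of order $r+1$, with last diagonal entry zero. Then
$$I(m)=\tfrac14\|J\|_F^2-\tfrac r2-\tfrac12\ln(a_1^2\cdots a_r^2).$$
For $s\le r$, the extremal property of orthogonal polynomials gives
$$a_1^2\cdots a_s^2=\min\Big\{\int P^2\,d\nu:\ P\text{ monic of degree }s-1\Big\}.\tag{8}$$
Adding an atom cannot decrease (8), so $\Psi(m)$ is regular and its product $a_1^2\cdots a_r^2$ is no smaller. Its tridiagonal matrix is a compression of the bordered $J$, with one entry set to zero. That matrix has squared Frobenius norm at most $\|J\|_F^2+2$, which proves the inequality.

For $m^*$ we may take $\nu=\mu_{\rm sc}+\delta_0$. The orthonormal polynomials $U_i$ of $\mu_{\rm sc}$ are monic, and $U_i(0)^2$ is 1 for even $i$ and 0 for odd $i$. In this basis, the minimum in (8) is
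$$1+\frac{U_{s-1}(0)^2}{1+\sum_{i<s-1}U_i(0)^2}.$$
This equals 1 for even $s$, and $(i+1)/i$ for $s=2i-1$. Hence $a_{2i-1}^2=(i+1)/i$ and $a_{2i}^2=i/(i+1)$, while all $b_j$ vanish by symmetry. The sum defining $I(m^*)$ telescopes to $c_k$. □

**Proof of Theorem 2.** Suppose that $\|Y\|\le L$ and a vertex $v$ has degree $o(n)$. Up to $o(1)$ in norm, $Y$ is $Y(G-v)$ bordered by $-\bar{\mathbf 1}$. So $m(G)=\Psi(m(G-v))+o(1)$. The degree of $v$ is independent of $G-v$, and it is at most $3\lceil n^{3/4}\rceil$ with probability $2^{-n+o(n)}$. Lemmas A.1 and A.3 and a union bound over $v$ give, for every $m$,
$$\lim_{\varepsilon\to0}\limsup_n\frac1n\ln p_0\big(\mathcal T,\ |m(G)-\Psi(m)|\le\varepsilon\big)\le-\ln2-I(m).\tag{9}$$

(i) By (9), Lemma A.1(a) and compactness, a uniform target has $m(G)\to m^*$ in probability. Theorem 1 then gives $p_0(W=W(G))=e^{-c_kn+o(n)}$. As $W$ takes only $n^{O(1)}$ values, with probability $1-o(1)$ we also have
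$$n^{-O(1)}p_0(\mathcal T)\le p_0(\mathcal T,\ W=W(G))\le p_0(\mathcal T).$$
Dividing proves (i).

(ii) Suppose that the claim fails. Along a subsequence, there are then a constant $C$ and vectors $w$ with
$$p_0(\mathcal T,\ W=w)\ge e^{-Cn},\qquad p_0(\mathcal T\mid W=w)>\beta^n.$$
By Lemma A.1(a), $m(w)$ is bounded, so we may assume that $m(w)\to\Psi(m)$ for some $m$. By (9), $I(m)$ is finite, so $m$ is regular. Now (9), Theorem 1 and Lemma A.6 give
$$\ln\beta\le-\ln2-I(m)+I(\Psi(m))\le\tfrac12-\ln2,$$
a contradiction. □

### A.4 Search

**Proof of Corollary 3.** Increase $k$ so that $k\ge2C+2$. Let $\mathcal G=\{\|Y\|\le\ln n\}$, whose complement has probability $e^{-\omega(n)}$. We claim that
$$f(G)\le e\,f(H)\quad\text{whenever }G,H\in\mathcal G\text{ and }W(G)=W(H).\tag{10}$$
Only $f=f_\theta$ needs an argument. Expand
$$W_j=n(n/2)^j\,\bar{\mathbf 1}^\top\big(\bar{\mathbf 1}\bar{\mathbf 1}^\top+Y/\sqrt n\big)^j\bar{\mathbf 1}$$
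into words. Words with at most $k$ factors $Y$ depend only on $m_1,\dots,m_k$, so they agree for $G$ and $H$. The others have absolute sum at most
$$\sum_{i>k}\binom ji\Big(\frac{\ln n}{\sqrt n}\Big)^i\le\Big(\frac{2\ln n}{\sqrt n}\Big)^{k+1}\Big(\frac32\Big)^j.$$
Since $\sqrt\lambda\,n/2\le0.6$ for large $n$, we get $\|\phi(G)-\phi(H)\|=O\big(n(2\ln n/\sqrt n)^{k+1}\big)\le n^{-C}$. The logarithm of the logistic function is 1-Lipschitz, so (10) follows.

Fix $\beta_0\in(\sqrt e/2,\beta)$. Call $w$ *good* if $p_0(\mathcal T\mid W=w)\le\beta_0^n$ and $p_0(\mathcal G\mid W=w)\ge1/2$. Let $\mathcal E$ consist of the targets that lie outside $\mathcal G$ or whose walk counts are not good. By Theorem 2(ii) and Markov's inequality, $p_0(\mathcal E\mid\mathcal T)=e^{-\omega(n)}$. For good $w$, (10) gives
$$q_f(\mathcal T\cap\mathcal G,\ W=w)\le2e\,\beta_0^n\,q_f(W=w).$$
Sum over $w$. The bound on $B$ calls is a union bound over the rounds, each conditioned on its past. □

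**Proof of Proposition 4.** Fix a small $\varepsilon>0$. Choose a polynomial $Q$, positive on $\mathbb R$, with
$$Q(0)\le\varepsilon,\qquad\int Q\,d\mu_{\rm sc}\le1,\qquad\int\ln Q\,d\mu_{\rm sc}\ge-\varepsilon.$$
To obtain one, take a positive continuous function slightly below 1 with a narrow dip at 0. Approximate its square root on $[-2,2]$ by a polynomial, square it, and add a small constant.

Let $k=\deg Q+2$ and $\Lambda(m)=\int(1-Q)\,d\nu$, a linear combination of $\nu_0,\dots,\nu_{k-2}$. Then $\Lambda(m^*)\ge1-\varepsilon$.

*Large values of $\Lambda$ are rare.* Consider a Jacobi matrix with spectral measure $\mu$ whose coefficients are eventually $a_j=1$ and $b_j=0$. The sum rule of Killip and Simon (2003), in the form given by Gamboa et al. (2016), implies
$$\mathrm{KL}(\mu_{\rm sc}\,\|\,\mu)\le\tfrac12\sum b_j^2+\sum(a_j^2-1-\ln a_j^2).$$
For regular $m$, apply this to the matrix $J$ of Lemma A.4 with its first row and column removed, so that $\nu=a_1^2\mu$. By Jensen's inequality, the left side is at least $\int\ln Q\,d\mu_{\rm sc}-\ln\int Q\,d\mu$. Hence
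$$2I(m)\ge a_1^2-1-\ln\int Q\,d\nu-\varepsilon\ge\Lambda(m)-\varepsilon.$$
For a large constant $L$, Lemmas A.1 and A.3 and compactness now give
$$p_0\big(\|Y\|>L\ \text{ or }\ \Lambda(m(G))\ge1-3\varepsilon\big)\le e^{-(1/2-2\varepsilon)n+o(n)}.\tag{11}$$

*$\Lambda$ is almost linear in the walk counts.* Assume $\|Y\|\le L$, and put
$$\hat A=2A/\sqrt n=Y+\sqrt n\,\bar{\mathbf 1}\bar{\mathbf 1}^\top,\qquad P(z)=(1-Q(z))(1-z/\sqrt n)^{k+1}.$$
The largest eigenvalue of $\hat A$ is within $L$ of $\sqrt n$. It contributes $O(n\cdot n^{(k-2)/2}n^{-(k+1)/2})=O(n^{-1/2})$ to $\mathbf 1^\top P(\hat A)\mathbf 1$. The other eigenvalues lie in $[-L,L]$.

Let $g(z)=\int(z-x)^{-1}d\nu(x)$, with $\nu$ the measure of $(Y,\bar{\mathbf 1})$. On the circle $|z|=L+1$,
$$\mathbf 1^\top(z-\hat A)^{-1}\mathbf 1=\frac n{z-\sqrt n-m_1-g(z)}=\frac n{z-\sqrt n-m_1}+g(z)+O(n^{-1/2}).$$
The first term on the right is holomorphic inside the circle. Integrating against $P$ gives
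$$\mathbf 1^\top P(\hat A)\mathbf 1=\Lambda(m(G))+O(n^{-1/2}).$$

*The surrogate.* The score $n^2\big(\mathbf 1^\top P(\hat A)\mathbf 1-1+2\varepsilon\big)$ is a linear combination of $W_0=n,W_1,\dots,W_{2k-1}$ with polynomially bounded coefficients. It therefore equals $\langle\theta,\phi(G)\rangle$ for some $\theta$ with $\|\theta\|\le n^C$.

Outside the event in (11), $f_\theta\le e^{-\varepsilon n^2/2}$. So $\sum_Gp_0(G)f_\theta(G)\le e^{-(1/2-2\varepsilon)n+o(n)}$. A uniform target has $\|Y\|\le L$ and $m(G)=m^*+o(1)$ with probability $1-o(1)$, and then $f_\theta(G)=1-o(1)$. As $f_\theta\le1$, this proves the claim on total variation and gives
$$q_{f_\theta}(\mathcal T)\ge2^{-n}e^{(1/2-2\varepsilon)n-o(n)}.$$
For small $\varepsilon$, this exceeds $\beta^n$. □
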